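# On a Short Proof of the Instability of Training Problems with Squared Loss for Nonlinear Conic Approximation Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit Christof's theorem on the nonuniqueness and instability of best approximations in squared-loss training. It concerns conic approximation schemes that improve on the zero vector for every nonzero label vector but cannot realize all label vectors. For such schemes, the best approximation map has jumps whose size is bounded from below in terms of the worst-case approximation error. We give a short proof under the original hypotheses and with the original constant. The idea is to normalize the outputs of the scheme and to pass to their convex hull. The worst-case error then determines an inscribed ball, and a point at which this ball touches the boundary yields two distant best approximations. Only the separation theorem and Carathéodory's theorem are used. We also show that the constant is optimal for every dimension and every admissible value of the worst-case error.

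**Keywords:** squared loss, stability properties, nonlinear approximation, metric projection, support function

## 1. Introduction

This paper is concerned with the way in which the solutions of a training problem

$$
\min_{\alpha\in D}\ \frac1{2n}\sum_{k=1}^n\|\psi(\alpha,x_d^k)-y_d^k\|_{\mathcal Y}^2 \tag{1}
$$

depend on the labels. In (1), $\mathcal X$ is a nonempty set, $\mathcal Y$ is a finite-dimensional real inner product space, $D\subset\mathbb R^m$ is a nonempty parameter set, and $\psi\colon D\times\mathcal X\to\mathcal Y$ is an approximation scheme such as a neural network. The training data are $x_d=(x_d^k)\in\mathcal X^n$ and $y_d=(y_d^k)\in\mathcal Y^n$ with $n\ge2$. With

$$
Y:=\mathcal Y^n,\qquad (y,z):=\frac1{2n}\sum_{k=1}^n(y^k,z^k)_{\mathcal Y},\qquad \Psi(\alpha,x_d):=\big(\psi(\alpha,x_d^k)\big)_{k=1}^n,
$$

the objective in (1) becomes $\|\Psi(\alpha,x_d)-y_d\|^2$, where $\|\cdot\|$ is the induced norm. Training therefore amounts to projecting $y_d$ onto the closure of $\Psi(D,x_d)$.

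Christof (2021, Theorem 15) proved that this projection is set-valued and discontinuous for a large class of schemes, and he related the size of its jumps to the expressiveness of $\psi$. We reprove this theorem in full and use no result of that paper.

The remainder is organized as follows. Section 2 describes the theorem and compares our argument with earlier work. Section 3 fixes the notation, and Section 4 shows the idea on a toy problem. Section 5 contains the complete proof. Section 6 gives an example in which the constant is attained, and Section 7 closes with some remarks.

## 2. Overview of the Main Theorem and Discussion of Contribution

### 2.1 Background

By the classical theorem of Bunt and Motzkin, a nonempty closed subset of a Euclidean space is convex if every point has a unique nearest point in it. Kainen et al. (1999) used ideas of this kind to show that best approximation by shallow networks cannot be continuous. Ill-posedness results in Banach spaces were obtained by Christof and Hafemeyer (2020) for optimal control problems and by Christof and Kowalczyk (2022, Section 5) for deep networks.

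These results are qualitative. The theorem considered here also says how large a jump must occur at a label vector of a given norm. We are not aware of a proof of this estimate other than the original one.

### 2.2 Overview of the Results

Suppose that $\Psi(D,x_d)$ is a cone, that it is not dense, and that it approximates every nonzero label vector better than the origin does. Let $N=\dim Y$, and let $\Theta$ be the largest optimal loss among label vectors of norm one.

- **(Nonuniqueness and Instability)** There is a ray of label vectors $y_d$ that have more than one best approximation. At each of them, the best approximation map jumps by at least
$$\Big(\frac{2N\,\Theta(1-\Theta)}{N-1}\Big)^{1/2}\|y_d\|.$$
This is Christof's theorem. (See Theorem 5.)
- **(Optimality of the Constant)** For all $N\geq 2$ and $\Theta\in(0,1)$, there is a scheme that has no larger jump at any label vector. (See Proposition 7.)

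### 2.3 Contribution and Comparison with Known Arguments

The proof of Christof (2021) has three main stages.

1. His Lemma 12 shows that a multiple of a worst-case label vector lies in the convex hull of the best approximations of that vector. The proof is by contradiction. The label vector is moved along the sphere in a separating direction, best approximations of the perturbed vectors are selected and estimated, and a convergent subsequence of them is extracted.
2. His Lemma 14 turns this inclusion into a lower bound on the radii of enclosing balls by means of Carathéodory's theorem, and then invokes Jung's theorem. The standard proof of Jung's theorem contains a second separation and perturbation argument, this time for the center of the smallest enclosing ball.
3. The radius is computed, and the approximating sequences are obtained from the equality case of the triangle inequality.

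We work instead with the support function of the normalized outputs of the scheme. The worst-case error bound then says directly that their convex hull contains a ball, so that the first stage reduces to one inequality, namely (8) below. The resulting convex combination gives the distance estimate through the single identity (9). Both perturbation arguments, the subsequence, the enclosing balls, and the appeal to Jung's theorem disappear. The approximating sequences are read off from an explicit projection formula.

The individual ingredients are known. The projection formula of Lemma 3 is the computation behind one step of matching pursuit (Mallat and Zhang, 1993). For finite sets of directions, the number $\rho$ of Lemma 4 is the cosine measure of Kolda et al. (2003). Its interpretation as the radius of an inscribed ball can be found in Forstater and Strohmer (2026, Lemma 5.1); compare also the correspondence between spherical holes and facets in Brauchart et al. (2015). Identity (9) is a version of the averaging step in the standard proof of Jung's theorem, for which see, e.g., Arman et al. (2026, Lemma 2). The choice of a worst-case label vector and the final scaling are taken from Christof (2021). Our contribution is the observation that these elementary facts already give the whole theorem, together with the example of Section 6.

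## 3. Notation and Preliminaries

The following hypotheses are those of Christof (2021, Theorem 15).

**Assumption 1 (Standing Assumptions).** The scheme $\psi$ and the fixed input vector $x_d$ satisfy:

- **I) (Conicity)** If $y\in\Psi(D,x_d)$ and $s>0$, then $sy\in\Psi(D,x_d)$.
- **II) (Improved Expressiveness)** For all $y\in Y\setminus\{0\}$, we have $\inf_{\alpha\in D}\|\Psi(\alpha,x_d)-y\|^2<\|y\|^2$.
- **III) (Unrealizable Vectors)** The closure $Z$ of $\Psi(D,x_d)$ is not equal to $Y$.

The set $Z$ is thus a closed cone that contains the origin. By III), we have $Y\ne\{0\}$, and hence $N:=\dim Y=n\dim\mathcal Y\ge2$. By II), we have $Z\neq\{0\}$.

**Definition 2 (Best Approximations, Error Bound, and Support Function).** We set

$$
P(y):=\operatorname*{arg\,min}_{z\in Z}\|z-y\|^2,\qquad
\Theta:=\sup_{\|y\|=1}\operatorname{dist}(y,Z)^2,\qquad
\kappa:=\Big(\frac{2N\,\Theta(1-\Theta)}{N-1}\Big)^{1/2}, \tag{2}
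$$

and

$$
S:=\{u\in Z\mid \|u\|=1\},\qquad h(y):=\max_{u\in S}\,(u,y). \tag{3}
$$

In Christof's notation, $P=P_\Psi^{x_d}$ and $\Theta=\Theta(\Psi,x_d)$. Note that $\Theta\le1$ because $0\in Z$. The set $S$ is nonempty and compact, the function $h$ is one-Lipschitz and positively homogeneous, and $Z=\{tu\mid t\ge0,\ u\in S\}$.

We need two textbook facts about the convex hull of a nonempty compact set $S\subset Y$.

- **(Separation)** If $(z,y)\le\max_{u\in S}(u,y)$ for all $y\in Y$, then $z\in\operatorname{conv}(S)$ (Rockafellar, 1970, Theorems 13.1 and 17.2).
- **(Carathéodory)** Every point of $\operatorname{conv}(S)$ is a convex combination of affinely independent points of $S$ (Schneider, 2014, Theorem 1.1.4).

## 4. A Toy Problem Illustrating the Argument

Let $Z$ be the union of the coordinate axes of the Euclidean space $\mathbb R^N$, with standard basis $b_1,\dots,b_N$. A best approximation of $y$ keeps one coordinate of largest absolute value and discards the others.

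Here $S=\{\pm b_1,\dots,\pm b_N\}$ and $h(y)=\max_i|y_i|$, and $\operatorname{conv}(S)$ is the cross-polytope. Its inscribed ball has radius $\rho=N^{-1/2}$, and $\Theta=1-\rho^2$. The ball touches the boundary at

$$
\rho e=\tfrac1N(b_1+\dots+b_N),\qquad\text{where } e:=N^{-1/2}(1,\dots,1).
$$

Each vertex $b_i$ in this convex combination gives a best approximation $\rho b_i$ of $e$. Adding a small positive multiple of $b_i$ to $e$ breaks the tie in favor of the $i$-th axis. The map $P$ therefore jumps at $e$ by $\rho\|b_1-b_2\|=(2/N)^{1/2}=\kappa$. The general proof follows the same steps.

## 5. Analysis and Proofs in the Abstract Setting

Assumption 1 is in force throughout this section. We first express the projection in terms of $h$.

**Lemma 3 (Projection Formula).** *For every $y\in Y\setminus\{0\}$, we have $h(y)>0$ and*

$$
\operatorname{dist}(y,Z)^2=\|y\|^2-h(y)^2,\qquad P(y)=\{h(y)u\mid u\in S,\ (u,y)=h(y)\}. \tag{4}
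$$

**Proof.** By II), there are $t\ge 0$ and $u\in S$ with $\|y-tu\|<\|y\|$. This forces $(u,y)>0$, so $h(y)>0$. For arbitrary $t\ge0$ and $u\in S$, we have

$$
\|y-tu\|^2=\|y\|^2-h(y)^2+\big(t-h(y)\big)^2+2t\big(h(y)-(u,y)\big). \tag{5}
$$

The last two terms are nonnegative, and both vanish exactly when $t=h(y)=(u,y)$. ∎

From now on, we fix a minimizer $e$ of $h$ on the unit sphere and write

$$
\rho:=h(e)=\min_{\|y\|=1}h(y)>0. \tag{6}
$$

By (4), we have $\Theta=1-\rho^2<1$. We also have $\Theta>0$, since the closed cone $Z\ne Y$ misses some unit vector. In particular, $\kappa>0$.

**Lemma 4 (Two Distant Optimal Directions).** *There exist $u,v\in S$ with*

$$
(u,e)=(v,e)=\rho\qquad\text{and}\qquad \rho\|u-v\|\ge\kappa. \tag{7}
$$

**Proof.** The Cauchy–Schwarz inequality and (6) give

$$
(\rho e,y)\le\rho\|y\|\le h(y)\qquad\forall y\in Y. \tag{8}
$$

By separation, $\rho e\in\operatorname{conv}(S)$. Carathéodory's theorem allows us to write $\rho e=\sum_{i=1}^k\lambda_iu_i$ with affinely independent $u_i\in S$ and weights $\lambda_1\ge\dots\ge\lambda_k>0$ of sum one.

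The numbers $(u_i,e)$ are at most $h(e)=\rho$, and their weighted mean is $(\rho e,e)=\rho$. Hence they all equal $\rho$. The affinely independent points $u_i$ thus lie in a hyperplane, so that $k\le N$ and $\lambda_1\ge1/N$. Since the $u_i$ are unit vectors,

$$
\sum_{i=2}^k\lambda_i\|u_i-u_1\|^2=\sum_{i=1}^k\lambda_i\big(2-2(u_i,u_1)\big)=2-2(\rho e,u_1)=2-2\rho^2=2\Theta. \tag{9}
$$

As $\Theta>0$, the sum on the left is not empty, and its weights add up to $1-\lambda_1\le(N-1)/N$. Some $j\geq 2$ therefore satisfies $\|u_j-u_1\|^2\ge2N\Theta/(N-1)$. Multiplying by $\rho^2=1-\Theta$ gives (7) for $u:=u_1$ and $v:=u_j$. ∎

We can now prove the main theorem.

**Theorem 5 (Nonuniqueness and Instability of Best Approximations; Christof, 2021, Theorem 15).** *Under Assumption 1, the following statements hold.*

*i) The set $P(y_d)$ has more than one element for uncountably many $y_d\in Y$.*

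*ii) For every $C>0$, there is an uncountable set $\mathcal M_C\subset Y$ such that each $y_d\in\mathcal M_C$ admits sequences $\{y_d^l\},\{\tilde y_d^l\}\subset Y$ with*

$$
\begin{gathered}
y_d^l\to y_d\quad\text{and}\quad \tilde y_d^l\to y_d\quad\text{as } l\to\infty,\\
|P(y_d^l)|=|P(\tilde y_d^l)|=1\quad\text{and}\quad \|P(y_d^l)-P(\tilde y_d^l)\|\ge C\quad\forall l.
\end{gathered} \tag{10}
$$

*Here $|\cdot|$ denotes cardinality, and singletons are identified with their elements. Moreover, some $y_d\in Y$ satisfies*

$$
[1,\infty)\,y_d\subset\mathcal M_C\qquad\text{and}\qquad
\|y_d\|=\frac C\kappa=C\Big(\frac{N-1}{2N(\Theta-\Theta^2)}\Big)^{1/2}. \tag{11}
$$

**Proof.** Take $u$ and $v$ from Lemma 4, and let $w\in\{u,v\}$, $s>0$, and $t\ge0$. Every $z\in S$ satisfies

$$
(z,se+tw)=s(z,e)+t(z,w)\le s\rho+t.
$$

Equality holds for $z=w$. If $t>0$, it holds for no other $z$, because it requires $(z,w)=1$. In particular, $h(se+tw)=s\rho+t>0$, so $se+tw\neq0$, and Lemma 3 yields

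$$
s\rho w\in P(se),\qquad P(se+tw)=\{(s\rho+t)w\}\quad\forall t>0. \tag{12}
$$

Since $u\ne v$ by (7) and $s>0$ is arbitrary, the first relation proves i).

For ii), put $\mathcal M_C:=\{se\mid s\ge C/\kappa\}$. Given $y_d=se\in\mathcal M_C$, let $y_d^l:=se+u/l$ and $\tilde y_d^l:=se+v/l$. Both sequences converge to $y_d$. By (12), their members have unique best approximations, and by (7),

$$
\|P(y_d^l)-P(\tilde y_d^l)\|=(s\rho+1/l)\,\|u-v\|\ge s\kappa\ge C.
$$

This is (10). The vector $(C/\kappa)e$ satisfies (11). ∎

**Remark 6.** By (4), the minimizers $e$ in (6) are exactly the unit label vectors with optimal loss $\Theta$. As in the original proof, the instability is thus obtained along every worst-case ray.

## 6. Application to an Extremal Example

Every nonempty closed cone $Z\subset\mathbb R^N$, $N\ge 2$, is the image of a scheme. It suffices to take $m=n=N$, $\mathcal X=\{1,\dots,N\}$, $\mathcal Y=\mathbb R$, $D=Z$, $x_d^k=k$, and $\psi(\alpha,k)=\alpha_k$. We use this to show that the norm in (11) cannot be lowered, even if label vectors off the worst-case rays are admitted.

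**Proposition 7 (Optimality of the Constant).** *For all $N\ge2$ and $\theta\in(0,1)$, there is a scheme satisfying Assumption 1 with $\dim Y=N$ and $\Theta=\theta$ such that, for every $C>0$, each $y_d$ admitting sequences as in (10) satisfies $\|y_d\|\ge C/\kappa$.*

**Proof.** Fix a unit vector $e\in Y$. Let $q_1,\dots,q_N\in e^\perp$ be unit vectors that form a regular simplex, so that $\sum_iq_i=0$ and $\|q_i-q_j\|^2=2N/(N-1)$ for $i\ne j$. Define unit vectors $a_i$ and a closed cone $Z$ by

$$
a_i:=\sqrt\theta\,e+\sqrt{1-\theta}\,q_i,\qquad Z:=\bigcup_{i=1}^N\{z\in Y\mid (a_i,z)\le0\}.
$$

Projecting onto each of the half-spaces shows that

$$
d(y):=\operatorname{dist}(y,Z)=\max\big\{0,\min_i\,(a_i,y)\big\},\qquad P(y)\subset\{y-d(y)a_i\mid i=1,\dots,N\}. \tag{13}
$$

The mean of the numbers $(a_i,y)$ is $\sqrt\theta\,(e,y)$. Hence $d(y)\le\sqrt\theta\,\|y\|$, with equality for $y=e$. This proves Assumption 1 and $\Theta=\theta$.

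If (10) holds at $y_d$, then (13) and the continuity of $d$ give

$$
C\le\limsup_{l\to\infty}\|P(y_d^l)-P(\tilde y_d^l)\|\le d(y_d)\max_{i,j}\|a_i-a_j\|\le\sqrt\theta\,\|y_d\|\Big(\frac{2N(1-\theta)}{N-1}\Big)^{1/2}=\kappa\|y_d\|.
$$

This completes the proof. ∎

## 7. Concluding Remarks

The proof explains the three factors of $\kappa$. The factor $(1-\Theta)^{1/2}$ is the common length of the best approximations of $e$. The factor $\Theta^{1/2}$ is the radius of the sphere in which the hyperplane $\{(\cdot,e)=\rho\}$ meets the unit sphere. The factor $(2N/(N-1))^{1/2}$ appears because one of at most $N$ convex weights is at least $1/N$.

Theorem 5 has the same hypotheses and conclusions as the original, so its applications to free-knot splines and neural networks in Christof (2021, Section 6) carry over unchanged. The separate results of that paper on spurious local minima and regularization are not treated here. By Proposition 7, a better instability estimate for a particular architecture must use more information than Assumption 1 and the values of $N$ and $\Theta$.

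## References

A. Arman, A. Bondarenko, A. Prymak, and D. Radchenko. Borsuk number in four dimensions is at most seven. arXiv:2610.39078, 2026.

J. S. Brauchart, A. B. Reznikov, E. B. Saff, I. H. Sloan, Y. G. Wang, and R. S. Womersley. Random point sets on the sphere — hole radii, covering, and separation. arXiv:1512.07470, 2015.

C. Christof. On the stability properties and the optimization landscape of training problems with squared loss for neural networks and general nonlinear conic approximation schemes. *Journal of Machine Learning Research*, 22, 2021. arXiv:2011.03293.

C. Christof and D. Hafemeyer. On the nonuniqueness and instability of solutions of tracking-type optimal control problems. arXiv:2007.08250, 2020.

C. Christof and J. Kowalczyk. On the omnipresence of spurious local minima in certain neural network training problems. arXiv:2202.12262, 2022.

J. Forstater and T. Strohmer. Conic frames, cosine measure, and Gaussian frames. arXiv:2611.19629, 2026.

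P. C. Kainen, V. Kůrková, and A. Vogt. Approximation by neural networks is not continuous. *Neurocomputing*, 29:47–56, 1999.

T. G. Kolda, R. M. Lewis, and V. Torczon. Optimization by direct search: new perspectives on some classical and modern methods. *SIAM Review*, 45:385–482, 2003.

S. G. Mallat and Z. Zhang. Matching pursuits with time-frequency dictionaries. *IEEE Transactions on Signal Processing*, 41:3397–3415, 1993.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Second edition, Cambridge University Press, 2014.
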